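\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\result}[1]{\medskip\noindent{\bf Result #1}:}

\begin{document}

\begin{center}
{\large \bf The Cost of Few Features in \\
Learning from Demonstration (LfD): \\
A Fine-Grained Complexity Approach}

\vspace*{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}:
Wareham showed that inferring a small policy from demonstrations is
fixed-parameter tractable in the numbers of features and actions. His
algorithms are doubly exponential in the number $n$ of features, and we ask how
far they can be improved. We encode any 3-CNF formula of size $\sigma$ using
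only $\log\sigma+\frac32\log\log\sigma+O(1)$ features. Under the Satisfiability
Hypothesis, none of his five problems can therefore be solved in time
$2^{2^{(1-\varepsilon)n}}$. Without any hypothesis, the encoding shows that pure
dynamic programming needs $2^{\Omega(2^n/n^{3/2})}$ operations to find a
cheapest consistent policy. The power $3/2$ is correct: with at most two
actions, or with only positive demonstrations, we solve batch learning by a pure
dynamic program with $2^{O(2^n\log n/n^{3/2})}$ operations. The factor $\log n$
disappears, and the bounds match, when each demonstrated state has a bounded
number of minimal explanations.
\end{quote}

\section{Introduction}

A proof of fixed-parameter tractability shows that a restriction can be
exploited, but it does not show at what price. Wareham \cite{War22} analyzed five
problems of batch and incremental policy inference under learning from
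demonstration (LfD) and found them intractable under many restrictions. His main
positive result (Result J) restricts the number $n$ of features and the number
of actions. For a fixed number of actions, its algorithms take time
$2^{O(n2^n)}$, up to a polynomial factor.

Earlier work narrows the possibilities only a little. With one action, batch LfD
asks for a smallest monotone DNF that agrees with a partial truth table. Raviv
\cite{Rav13} proved this $NP$-complete; see Allender et al.\ \cite{AH+08} for
unrestricted DNF. Given a suitable hypothesis on SAT, $NP$-completeness by itself
excludes time $2^{2^{\delta n}}$ for some $\delta>0$. In the other direction,
only inclusion-minimal terms are needed, so Sperner's theorem reduces exhaustive
search to time $2^{O(2^n/\sqrt n)}$. The recent subexponential SAT algorithms
(see \cite{MIT26}) would lower this exponent only to about $2^n/n$, even if
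the search had a CNF encoding of length $O(2^n/\sqrt n)$. We know of no better
bound on either side.

In this paper, we improve both sides and show that they meet at the scale
$2^n/n^{3/2}$. After reviewing our tools (Section \ref{SectFG}) and the LfD model
(Section \ref{SectForm}), we show that $n$ features can hold an arbitrary 3-CNF
formula of size $\Omega(2^n/n^{3/2})$. This gives a conditional lower bound for
all algorithms and an unconditional one for pure dynamic programming (Section
\ref{SectLB}). We then show that every irredundant policy can be split along some
feature by setting aside only $O(2^n/n^{3/2})$ transitions, which gives the
corresponding algorithm (Section \ref{SectUB}). The central proofs appear in the
main text and the supporting ones in an appendix. Sections \ref{SectDisc} and
\ref{SectConc} discuss the scope of the results and the gaps that remain.

\section{Fine-Grained Complexity Analysis}
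\label{SectFG}

Logarithms are to base 2, and $L$ denotes input length. The \emph{size} $\sigma$
of a 3-CNF formula is its number of variables plus clauses.

Running-time lower bounds have usually been based on the Exponential Time
Hypothesis. Algorithms announced in 2026 refute it, and they solve 3-SAT in time
$2^{O(\sigma/\sqrt{\log\sigma})}$ \cite[Section 1.2]{MIT26}. We use instead the
\emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt \cite{SH90}. By
\cite[Lemma 2.1]{MIT26}, SH is equivalent to the statement that 3-SAT has no
$2^{O(\sigma^{1-\varepsilon})}$-time algorithm for any $\varepsilon>0$.

Our reductions start from the following problem, where $\tau(G)$ is the least size
of a vertex cover of $G$.

\medskip\noindent
{\sc Subcubic vertex cover} \\
{\em Input}: A graph $G$ of maximum degree at most 3 and an integer $k$. \\
{\em Question}: Is $\tau(G)\le k$?
\medskip

\noindent
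A 3-CNF formula of size $\sigma$ reduces in polynomial time to an instance with
$O(\sigma)$ vertices. The textbook reduction \cite{GJ79} gives a graph with
$O(\sigma)$ vertices and edges. One then repeatedly replaces a vertex of degree
above 3 by a three-vertex path, one end of which inherits two neighbours and the
other end the rest. Each replacement raises $\tau$ by exactly one.

SH cannot detect logarithmic factors in an exponent. For these we use the standard
model of \emph{pure dynamic programming} \cite{JS82,Juk15}. A
\emph{$(\min,+)$ circuit} has variables and non-negative constants as inputs, and
each gate takes the minimum or the sum of two earlier values. The instance is
fixed, the variables are the costs of its possible solution components, and the
circuit must output the least cost of a solution for all non-negative costs.
Branching and table-filling algorithms that only add and minimize costs yield such
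circuits. The work needed to design the circuit is not counted.

Finally, we need two counting facts. Let
$M_n=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$.

\begin{lemma}[Lubell's argument \cite{Lub66}]
\label{LemChain}
If a list of subsets of an $n$-set has at most $q$ entries on each maximal chain,
counting repetitions, then it has at most $qM_n$ entries.
\end{lemma}

\begin{proof}
A uniformly random maximal chain contains any given set with probability at least
$1/M_n$.
\end{proof}

\noindent
In particular, an \emph{antichain}, that is, a family in which no member contains
another, has at most $M_n$ members. The second fact is that for $q\ge1$ and
$N\le qh$,
\begin{equation}
\label{EqBin}
\sum_{j\le h}\binom Nj\le q^h(1+1/q)^N\le(eq)^h .
\end{equation}

\section{Case Study: LfD with Few Features}

\subsection{Formalizing LfD}
\label{SectForm}

We use the model of \cite{War22}, with feature-set $F$, action-set $A$, and
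$n=|F|$.

\begin{itemize}
\item {\em States and demonstrations}: A state is a subset of $F$. A demonstration
is a sequence of pairs $(s,a)$ of a state and an action. It is either positive or
negative, and its pairs are called positive or negative accordingly.
\item {\em Policies}: A policy is a set of transitions $(T,a)$, where the
\emph{trigger} $T$ is a non-empty subset of $F$. It produces $a$ on $s$ if it has a
transition $(T,a)$ with $T\subseteq s$.
\item {\em Validity and consistency}: A policy is valid for a demonstration-set $D$
if it produces at most one action on each state occurring in $D$. It is consistent
with $D$ if it produces $a$ and nothing else on $s$ for each positive pair $(s,a)$,
and does not produce $a$ on $s$ for any negative pair $(s,a)$.
\end{itemize}

\noindent
{\sc Batch Learning from Demonstration} (LfDBat) \\
{\em Input}: A demonstration-set $D$ and positive integers $t$ and $f_t$. \\
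{\em Output}: A valid and consistent policy with at most $t$ transitions and with
triggers of size at most $f_t$, or $\bot$ if there is none.
\medskip

In the incremental problems, one is given an old policy $p$, a new demonstration
$d_{new}$, and bounds $t$, $f_t$, and $c$. The new policy must respect $t$ and
$f_t$ and arise from $p$ by at most $c$ changes. A change replaces a trigger,
replaces an action, or deletes a transition.

\begin{itemize}
\item In LfDIncHist, $p$ is valid for and consistent with a given set $D$, and the
new policy must be so for $D\cup\{d_{new}\}$.
\item In LfDIncNoHist, the new policy must act as $p$ does on each trigger of $p$
that is not contained in a state of $d_{new}$. On a positive pair $(s,a)$ of
$d_{new}$ it must produce exactly $a$. On a negative pair it must produce either
nothing or the action $a'\ne a$ that $p$ produces.
\end{itemize}

\noindent
Superscripts $pos$ and $neg$ give the type of $d_{new}$. Together with LfDBat, this
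makes \emph{the five LfD problems}.

We now restate LfDBat as a covering problem. Call a state of $D$ \emph{open} if it
occurs in no positive pair and the negative pairs leave at least two actions allowed
on it. An instance is \emph{closed} if it has no open state. Every instance with
$|A|\le2$ is closed, as is every instance with only positive demonstrations. All
the hardness results of \cite{War22} have $|A|\le2$.

Let $\cP$ be the set of states of positive pairs. A transition $(T,a)$ is
\emph{admissible} if
\begin{enumerate}
\item $|T|\le f_t$ and $T$ is contained in a member of $\cP$; and
\item each pair $(s,a')$ of $D$ with $T\subseteq s$ has $a'=a$ if it is positive
and $a'\neq a$ if it is negative.
\end{enumerate}
The trigger of an admissible transition determines its action, so we may speak of
admissible triggers. Let $\cT$ be the antichain of inclusion-minimal admissible
triggers. It can be listed in time $2^{O(n)}L^{O(1)}$. A family \emph{covers} a
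state if one of its members is contained in that state. A \emph{cover} is a
subfamily of $\cT$ that covers all of $\cP$.

\begin{lemma}
\label{LemCover}
A closed instance of LfDBat has a solution if and only if it has a cover of size at
most $t$. The transitions of any such cover form a solution.
\end{lemma}

\begin{proof}
Given a solution, discard the transitions whose triggers lie in no member of $\cP$.
The rest are admissible. Replacing each remaining trigger by a member of $\cT$
inside it gives a cover. Conversely, the transitions of a cover produce exactly the
required action on each positive pair and never produce a forbidden action. As no
state is open, they also form a valid policy.
\end{proof}

The \emph{ambiguity} of a closed instance is the largest number of members of $\cT$
inside one member of $\cP$. It counts the minimal explanations of a demonstrated
action. A \emph{circuit for} a closed instance that has a cover is a $(\min,+)$
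circuit computing $\min_{\cS}\sum_{T\in\cS}x_T$, where $\cS$ ranges over covers and
$x_T\ge0$ is the cost of trigger $T$. Unit costs give LfDBat.

\subsection{LfD is Doubly-exponentially Hard}
\label{SectLB}

A \emph{representation} of a graph $H$ on $F$ assigns a non-empty set
$T_v\subseteq F$ to each vertex so that, whenever $u$ and $v$ are equal or adjacent,
\begin{equation}
\label{EqRep}
T_z\subseteq T_u\cup T_v\quad\mbox{implies}\quad z\in\{u,v\}.
\end{equation}
Such families are studied by Parida and Moura \cite{PM26} as cover-free families on
graphs. We will represent a subdivision of an arbitrary subcubic graph on as few
features as Lemma \ref{LemChain} allows, up to an additive constant.

The construction routes the edges through a Bene\v{s} network \cite{Ben65}, a
familiar device in near-linear reductions \cite{PS94}. It makes the resulting sets
incomparable by recording their sizes in a short check field, as in Berger's codes
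\cite{Ber61}. Ordinary binary numerals cannot serve as this field, because the union
of two consecutive numerals such as $0111$ and $1000$ contains many others. We use
the following counter, a relative of the dense snake-in-the-box codes of Evdokimov
\cite{Evd69}.

\begin{lemma}
\label{LemCounter}
For each $\ell\ge2$, one can construct in time $\ell^{O(1)}$ distinct subsets
$C_0,\ldots,C_{\ell-1}$ of a set of size $\lceil\log\ell\rceil+38$ such that for all
$j<\ell-1$,
\begin{description}
\item[a)] $|C_j|-|C_{j+1}|\in\{0,1\}$ and $|C_j\cup C_{j+1}|\le|C_{j+1}|+2$; and
\item[b)] if $C_i\subseteq C_j\cup C_{j+1}$ and $|C_i|\ge|C_{j+1}|$, then
$i\in\{j,j+1\}$.
\end{description}
\end{lemma}

To keep the check field short, all routes must stay near the middle of the Boolean
cube. We identify a binary word $y$ with the set of positions of its ones, and call
$|y|$ its weight. A word in $\{0,1\}^r$ is \emph{balanced} if, for every $j$, its
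prefix of length $j$ has weight within $\sqrt r$ of $j/2$. We write $y_{\le j}y'_{>j}$
for the first $j$ bits of $y$ followed by the last $r-j$ bits of $y'$.

\begin{lemma}
\label{LemRoute}
Let $G$ be subcubic with at most $2^{r-1}$ vertices. In time $2^{O(r)}$ one can assign
distinct balanced words $\phi(v)$ to the vertices and balanced words $\theta(e)$ to
the edges so that the following holds. For all $0\le j\le r$ and $y\in\{0,1\}^r$, at
most 30 pairs $(e,v)$ with $v\in e$ satisfy $\theta(e)_{\le j}\phi(v)_{>j}=y$.
\end{lemma}

\noindent
Both lemmas are proved in the appendix. They combine as follows.

\begin{lemma}
\label{LemRep}
Let $r\ge2$, let $G$ be subcubic with at most $2^{r-1}$ vertices, and let $H$ arise by
subdividing each edge of $G$ with $4r$ new vertices. A representation of $H$ on
$r+\frac32\log r+O(1)$ features can be constructed in time $2^{O(r)}$.
\end{lemma}

\begin{proof}
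We first give each vertex $v$ of $H$ a \emph{position} $(j(v),y(v))$, consisting of a
level in $\{0,\ldots,r\}$ and a word in $\{0,1\}^r$. Take $\phi$ and $\theta$ from
Lemma \ref{LemRoute}. A vertex $v$ of $G$ has position $(0,\phi(v))$. For an edge $e$
of $G$ at $v$, put $y^j=\theta(e)_{\le j}\phi(v)_{>j}$. The $2r$ new vertices of $e$
nearest to $v$ receive, in order, the positions
\[
(1,y^0),\ (1,y^1),\ (2,y^1),\ (2,y^2),\ \ldots,\ (r,y^{r-1}),\ (r,y^r).
\]
Both halves of $e$ end at $(r,\theta(e))$. Hence adjacent vertices of $H$ either have
the same level $j$ and words that differ at most in bit $j$, or have the same word and
consecutive levels. At most 60 vertices share a position, and we give these distinct
indices in $\{1,\ldots,60\}$. Every word used has weight within $3\sqrt r$ of $r/2$.

The features come in four disjoint blocks.
\begin{enumerate}
\item The first block has $r$ features and holds $y(v)$.
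\item The second carries a counter $B_0,\ldots,B_r$ from Lemma \ref{LemCounter}. Call
$y(v)\cup B_{j(v)}$ the \emph{body} of $v$, and let $w(v)$ be its size. All these sizes
lie in a range $w_0,\ldots,w_0+\ell-1$ with $\ell=O(\sqrt r)$.
\item The third carries another counter, which we index as
$C_{w_0},\ldots,C_{w_0+\ell}$.
\item The fourth has one feature for each of the 2160 possible \emph{tags}. The tag of
$v$ lists $w(v)\bmod3$, $|y(v)|\bmod3$, $j(v)\bmod2$, bit $j(v)$ of $y(v)$ (taken to be
0 at level 0), and the index of $v$.
\end{enumerate}
This makes $r+\log r+\frac12\log r+O(1)$ features. Define
\[
T_v=y(v)\cup B_{j(v)}\cup C_{w(v)}\cup\{\mathrm{tag}(v)\}.
\]

Let $u,v$ be equal or adjacent and suppose $T_z\subseteq T_u\cup T_v$. Then $z$ has the
tag of one of them, say $u$. We show that $z=u$.

Put $w=\min\{w(u),w(v)\}$. The sizes $w(u)$ and $w(v)$ differ by at most one, so
$C_{w(z)}\subseteq C_w\cup C_{w+1}$. Counter sets do not increase in size, so
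$w(z)<w$ would contradict Lemma \ref{LemCounter}(b). Thus $w(z)\ge w$.

By Lemma \ref{LemCounter}(a), the union of the bodies of $u$ and $v$ has at most $w+2$
elements. The bodies of $z$ and of $u$ therefore each omit at most two elements of this
union. The two residues modulo 3 in the tag now force $w(z)=w(u)$ and
$|y(z)|=|y(u)|$, and hence $|B_{j(z)}|=|B_{j(u)}|$.

If $j(u)=j(v)$, then $B_{j(z)}\subseteq B_{j(u)}$, so these sets are equal and
$j(z)=j(u)$. Otherwise Lemma \ref{LemCounter}(b) gives $j(z)\in\{j(u),j(v)\}$, and the
parity in the tag gives $j(z)=j(u)$. Call this common level $j$. We have
$y(z)\subseteq y(u)\cup\{j\}$, and the tag says that $y(z)$ and $y(u)$ agree in bit $j$.
As they have the same weight, they are equal. So $z$ and $u$ have the same position and
the same index.
\end{proof}

Given a representation of a graph $H$ without isolated vertices, define two
demonstrations over a single action $a$:
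\begin{itemize}
\item $d^+$ is positive and lists $(T_u\cup T_v,a)$ for each edge $uv$ of $H$;
\item $d^-$ is negative and lists $(s,a)$ for each $s\subseteq F$ that contains no $T_v$.
\end{itemize}

\begin{lemma}
\label{LemVC}
For $D=\{d^+,d^-\}$ and $f_t=|F|$, we have $\cT=\{T_v:v\in V(H)\}$. The instance is
closed, its ambiguity is 2, and its covers correspond to the vertex covers of $H$.
\end{lemma}

\begin{proof}
A trigger that contains no $T_v$ is itself a state of $d^-$, so it is not admissible.
Each $T_v$ is admissible, and these sets form an antichain by (\ref{EqRep}). Again by
(\ref{EqRep}), the only ones inside the state for an edge $uv$ are $T_u$ and $T_v$.
\end{proof}

\begin{lemma}
\label{LemRed}
3-SAT reduces in polynomial time to each of the five LfD problems, so that a formula of
size $\sigma$ yields an instance with at most two actions, at most two demonstrations,
and
\[
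n\le\log\sigma+\tfrac32\log\log\sigma+O(1).
\]
\end{lemma}

\begin{proof}
Pass to an instance $(G,k)$ of {\sc Subcubic vertex cover} with $O(\sigma)$ vertices. We
may assume that $G$ has no isolated vertex and that $1\le k\le|E(G)|$. Apply Lemma
\ref{LemRep} with $r=\log\sigma+O(1)$. Subdividing an edge with two new vertices raises
$\tau$ by exactly one \cite{Pol74}, so $\tau(H)=\tau(G)+2r|E(G)|$. By Lemmas
\ref{LemCover} and \ref{LemVC}, the LfDBat instance with $D=\{d^+,d^-\}$, $f_t=|F|$, and
$t=k+2r|E(G)|$ has a solution exactly when $\tau(G)\le k$. It can be written down in time
$2^{O(n)}=\sigma^{O(1)}$. The four incremental problems are treated in the appendix.
\end{proof}

\result{A} The following hold for each of the five LfD problems and each
$0<\varepsilon<1$, even with at most two actions and two demonstrations.
\begin{quote}
\begin{description}
\item[a)] It has no $2^{2^{(1-\varepsilon)n}}L^{O(1)}$-time algorithm unless SH fails.
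\item[b)] A $2^{o(2^n/n^2)}L^{O(1)}$-time algorithm for it would solve 3-SAT in time
$2^{o(\sigma/\sqrt{\log\sigma})}$.
\item[c)] Its decision version cannot be compressed in polynomial time to instances of any
problem with $O(2^{(1-\varepsilon)n})$ bits unless $coNP\subseteq NP/poly$.
\end{description}
\end{quote}

\begin{proof}
In Lemma \ref{LemRed} we have $2^{(1-\varepsilon)n}=O(\sigma^{1-\varepsilon/2})$ and
$2^n/n^2=O(\sigma/\sqrt{\log\sigma})$, which gives (a) and (b). A 3-CNF formula with $N$
variables and no repeated clause has size $O(N^3)$, so a compression as in (c) would shrink
it to $O(N^{3-\varepsilon})$ bits. Dell and van Melkebeek \cite{DvM14} proved that such a
compression of 3-SAT implies $coNP\subseteq NP/poly$.
\end{proof}

For a fixed number of actions, the algorithms of \cite[Result J]{War22} run in time
$2^{2^{n+O(\log n)}}L^{O(1)}$. By part (a), the coefficient of $n$ in this bound is optimal
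under SH for all five problems.

\subsubsection{LfD is Also Unconditionally Hard for Dynamic Programming}

There is a constant $\eta>0$ such that for every large even $m$, some cubic graph on $m$
vertices has at least $\eta\min\{|R|,m-|R|\}$ edges leaving each vertex set $R$
\cite{Bol88}. Call such a graph an \emph{expander}.

\begin{lemma}
\label{LemCircuit}
Let $H$ arise from an $m$-vertex expander by subdividing every edge with the same positive
number of vertices. Every $(\min,+)$ circuit for the least cost of a vertex cover of $H$ has
$2^{\Omega(m)}$ gates, where the implied constant depends only on $\eta$.
\end{lemma}

\noindent
This is a minimization analogue of a theorem of Korhonen \cite{Kor21} on independent sets;
see also \cite{BC+14}. We claim no novelty for the method, and give a proof in the appendix.

\result{B} For every large $n$, there is a closed instance with $n$ features, one action, two
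demonstrations, and ambiguity 2 for which every circuit has $2^{\Omega(2^n/n^{3/2})}$ gates.

\begin{proof}
Take the largest $r$ for which the bound in Lemma \ref{LemRep} is at most $n$. Then
$2^r=\Omega(2^n/n^{3/2})$. Apply that lemma to an expander on $2^{r-1}$ vertices, add unused
features if necessary, and use Lemmas \ref{LemVC} and \ref{LemCircuit}.
\end{proof}

\subsection{How Fast Can LfD Be Done?}
\label{SectUB}

An instance can have $M_n$ minimal triggers, whereas the exponent in Result B is of order
$M_n/n$. The lost factor $n$ is the length of the routes in Lemma \ref{LemRep}, so one might
expect a better reduction to recover it. The next lemma shows why this loss is inherent. We
write $T+i$ for $T\cup\{i\}$ and $T-i$ for $T\setminus\{i\}$.

\begin{lemma}
\label{LemSplit}
Let $\cS$ be an antichain on a $j$-element set $U$. For $i\in U$, let
\[
\cX_i=\{T\in\cS: i\notin T\mbox{ and $T+i$ contains no other member of }\cS\}.
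\]
\begin{description}
\item[a)] If $i\in s$ and $\cS$ covers $s$, then $\cX_i\cup\{T\in\cS:i\in T\}$ covers $s$.
\item[b)] $\sum_{i\in U}|\cX_i|\le M_j$.
\end{description}
\end{lemma}

\begin{proof}
For (a), suppose that all members of $\cS$ inside $s$ omit $i$, and let $T$ be one of them. Any
$T'\in\cS$ inside $T+i$ lies inside $s$ and so omits $i$. Hence $T'\subseteq T$, and therefore
$T'=T$. Thus $T\in\cX_i$.

For (b), list the sets $T+i$ over all pairs $(T,i)$ with $T\in\cX_i$. If two entries satisfy
$T'+i'\subseteq T+i$, then $T'=T$ by the definition of $\cX_i$, and then $i'=i$. Each chain
thus holds at most one entry, and Lemma \ref{LemChain} applies.
\end{proof}

For some feature $i$, then, setting aside at most $M_j/j$ triggers lets a cover deal with the
states that contain $i$ separately from those that omit $i$. The following lemma limits the
candidates for these triggers.

\begin{lemma}
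\label{LemCand}
Let $\cT$ and $\cP$ be families on a $j$-element set $U$ such that each member of $\cP$ contains
at most $q$ members of $\cT$. Let
\[
\cC_i(\cP)=\{T\in\cT: i\notin T\mbox{ and }T+i\subseteq s\mbox{ for some }s\in\cP\}.
\]
Then $\sum_{i\in U}|\cC_i(\cP)|\le qM_j$.
\end{lemma}

\begin{proof}
List the sets $T+i$ over all pairs $(T,i)$ with $T\in\cC_i(\cP)$. Different entries on one chain
have different $T$, since the chain has only one set of size $|T|+1$. All these $T$ lie inside
the largest entry on the chain, which lies inside a member of $\cP$. So there are at most $q$ of
them, and Lemma \ref{LemChain} applies.
\end{proof}

\result{C} Let $n,q\ge2$ and $\bar q=\min\{q,n\}$. Closed instances of LfDBat with ambiguity at
most $q$ can be solved in time
\[
2^{O(2^n\log\bar q\,/\,n^{3/2})}L^{O(1)}
\]
and space $2^{O(n)}L^{O(1)}$. Those that have a cover have circuits with
$2^{O(2^n\log\bar q/n^{3/2})}$ gates.

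\begin{proof}
By Lemma \ref{LemCover}, it suffices to find a cheapest cover. We recurse on triples
$(U,\cT,\cP)$ in which $\cT$ is an antichain and the ambiguity is at most $q$, starting from
$U=F$. Let $j=|U|$. If $j=0$, the optimum is 0 when $\cP$ is empty, the cost of the only trigger
when $\cP=\cT=\{\emptyset\}$, and $\infty$ otherwise.

Let $j\ge1$, and put $h=2M_j/j$ and $\cC_i=\cC_i(\cP)$. Branch over every $i\in U$ with
$|\cC_i|\le\bar qh$ and every $\cX\subseteq\cC_i$ with $|\cX|\le h$. In each branch, delete the
states covered by $\cX$ and form two instances on $U-i$:
\begin{itemize}
\item $I_0$ consists of the triggers and remaining states that omit $i$;
\item $I_1$ consists of the triggers and remaining states that contain $i$, each with $i$ removed.
\end{itemize}
Triggers keep their costs. In both instances they form an antichain, and the ambiguity is at most
$q$. Return the minimum, over all branches, of the cost of $\cX$ plus the optima of $I_0$ and
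$I_1$.

Covers of $I_0$ and $I_1$ combine with $\cX$ to give a cover, so the returned value is at least
the optimum. For the converse, let $\cS$ be a cheapest cover. We have
$\sum_i|\cC_i|\le\bar qM_j$, by Lemma \ref{LemCand} and because $|\cT|\le M_j$. With Lemma
\ref{LemSplit}(b), this gives an $i$ such that
\[
|\cX_i|+|\cC_i|/\bar q\le h .
\]
So there is a branch with this $i$ and $\cX=\cX_i\cap\cC_i$. In it, the members of
$\cS\setminus\cX$ that omit $i$ cover $I_0$. A member of $\cX_i$ that lies inside a state of
$\cP$ containing $i$ belongs to $\cX$. Hence, by Lemma \ref{LemSplit}(a), the members of $\cS$
that contain $i$ cover $I_1$. The value of this branch is therefore at most the cost of $\cS$.

By (\ref{EqBin}) there are at most $j(e\bar q)^{2M_j/j}$ branches, each making two calls. As
$\sum_{j\le n}M_j/j=O(2^n/n^{3/2})$, the number of calls at any one depth is at most
\[
\prod_{j=1}^n2j\,(e\bar q)^{2M_j/j}=2^{O(2^n\log\bar q/n^{3/2})}.
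\]
Each branch is set up in time $2^{O(n)}$, and the recursion has depth $n$. The branches do not
depend on the costs, and costs are only added and minimized. Discarding the branches of value
$\infty$ thus leaves the required circuit.
\end{proof}

\result{D} For each fixed $q\ge2$, the worst-case size of a smallest circuit for a closed instance
with $n$ features and ambiguity at most $q$ is
\[
2^{\Theta(2^n/n^{3/2})}.
\]
With no bound on ambiguity, it lies between $2^{\Omega(2^n/n^{3/2})}$ and
$2^{O(2^n\log n/n^{3/2})}$.

\begin{proof}
Combine Results B and C.
\end{proof}

Open states add a further constraint, since two transitions that are admissible on their own may
together violate validity. For such instances we prove a weaker bound in the appendix.

\result{E} Every instance of LfDBat, with any number of actions, can be solved in time
$2^{O(2^n\log n/n)}L^{O(1)}$.

\begin{table}[t]
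\centering
\small
\begin{tabular}{|l||c|c|c|}
\hline
Instances of LfDBat & Algorithm & Circuit lower bound & Excluded by SH \\
\hline\hline
Closed, fixed $q\ge2$ & $O(2^n/n^{3/2})$ & $\Omega(2^n/n^{3/2})$ & $2^{(1-\varepsilon)n}$ \\
\hline
Closed & $O(2^n\log n/n^{3/2})$ & $\Omega(2^n/n^{3/2})$ & $2^{(1-\varepsilon)n}$ \\
\hline
All & $O(2^n\log n/n)$ & $\Omega(2^n/n^{3/2})$ & $2^{(1-\varepsilon)n}$ \\
\hline
\end{tabular}
\caption{Summary of our bounds. Each entry is the logarithm of a running time or circuit size. The
algorithm of \cite{War22} has entry $O(n2^n)$ for fixed $|A|$.}
\label{TabRes}
\end{table}

\section{Discussion}
\label{SectDisc}

How much can be gained by restricting the number of features? Table \ref{TabRes} summarizes the
answer. The exponent of the batch algorithm in \cite{War22} can be divided by nearly $n^{5/2}$ on
closed instances. Pure dynamic programming can gain at most a further factor $O(\log n)$, and
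under SH no algorithm can gain a factor $2^{\varepsilon n}$. The bounds for closed instances apply
in particular to finding a smallest monotone DNF for a partial truth table.

The algorithm also shows that the encoding in Lemma \ref{LemRep} cannot be shortened by using
routes of another length. Suppose that a subdivision of an $m$-vertex expander as in Lemma
\ref{LemCircuit} has a representation on $n$ features. Comparing that lemma with Result C for
$q=2$ gives $m=O(2^n/n^{3/2})$. Hence $n\ge\log m+\frac32\log\log m-O(1)$.

These results have two limits. First, Result B concerns programs that work for all trigger costs
using only minimization and addition. Other algorithms may do better by a power of $n$ in the
exponent. By Result A(b), however, gaining more than a factor of order $\sqrt n$ over Result B
would improve the bound for 3-SAT quoted in Section \ref{SectFG}. Second, the constants in our
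construction are large and its demonstrations are exponentially long in $n$. The latter is
unavoidable, because the usual dynamic program over subsets of $\cP$ solves closed instances in
time $2^{O(|\cP|+n)}L^{O(1)}$. Our bounds therefore describe learning from abundant data over few
features.

\section{Conclusions}
\label{SectConc}

We have shown that, under SH, the doubly exponential algorithms for Wareham's five LfD problems
have the optimal coefficient in their top exponent. We have also given a faster batch algorithm.
For closed instances, it is optimal among pure dynamic programs up to a factor $O(\log n)$ in the
exponent, and up to a constant factor in the exponent when ambiguity is bounded.

Three questions remain. We do not know whether the factor $\log n$ is needed when ambiguity is
unbounded. We do not know whether open states, which require negative demonstrations and at least
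three actions, make the problem harder. Finally, our algorithms are for batch learning, and it
would be useful to extend them to the incremental problems.

\appendix
\section*{Appendix A: Proofs of Results}

\begin{proof}[Proof of Lemma \ref{LemCounter}]
Let $h=\lceil\log\ell\rceil+2$. Call a word of length $h$ \emph{legal} if it begins with
$1^\alpha00$ or $1^\alpha010$ for some $\alpha\ge0$. There are at least $2^{h-2}\ge\ell$ legal
words. The first zero of a legal word is never followed by $11$.

The words $\rho_k=1^k0^{h-k}$ with $0\le k\le h-2$ are \emph{roots}. Every other legal word has the
form $1^\alpha0^\beta01\omega$ with $\beta\ge0$, and its \emph{parent} is
$1^\alpha0^\beta10\omega$. The parent is legal. This is clear for $\beta\ge1$, and for $\beta=0$ it
holds because $\omega$ then begins with 0. Passing to the parent moves a one to the left, so the
legal words of weight $k$ form a tree with root $\rho_k$. In the parent, the moved one is either the
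last one of the initial run or the first one after the first zero. Hence each word has at most two
children.

For $k=h-2,\ldots,0$ in turn, walk depth-first around the tree of weight $k$, starting and ending at
its root, and concatenate these walks. Each legal word occurs between one and three times. For a word
$y$, let $\mu$ be the position of its first zero and $\nu$ the position of the first one after it. We
set $\nu=h+1$ if there is no such one, and read bits beyond position $h$ as 0. Give the $o$th
occurrence of $y$ the \emph{colour}
\[
(\mu\bmod3,\ \nu\bmod2,\ y_{\nu+1},\ o).
\]
There are 36 colours. Let $C_j$ consist of the ones of entry $j$ of the walk together with an element
naming its colour, and keep the first $\ell$ entries. These sets are distinct, and (a) is immediate.

For (b), let $y,y',z$ be the words of entries $j,j+1,i$, and let $b=y\cup y'$. Then $z$ is $b$ with at
most one of its ones removed, and entry $i$ has the colour of entry $j$ or $j+1$. It suffices to show
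that the first three colour components distinguish each of $y$ and $y'$ from every other legal word of
this kind. The last component then determines $i$. There are three types of step.

\begin{enumerate}
\item {\em The words are $\rho_k$ and $\rho_{k-1}$.} Here $b=\rho_k$, and only one of its last two ones
can legally be removed. The at most three possibilities for $z$ have $\mu=k+1$, $k$, and $k-1$.

\item {\em The words are $1^\alpha010\omega$ and $1^\alpha100\omega$.} They have $\mu=\alpha+1$ and
$\mu=\alpha+2$, and $b=1^{\alpha+2}0\omega$. Removing one of the first $\alpha$ ones gives an illegal
word. Removing nothing, or a one of $\omega$, gives $\mu=\alpha+3$.

\item {\em The words are $1^\alpha0^\beta10\omega$ and $1^\alpha0^\beta01\omega$ with $\beta\ge1$.} Both
have $\mu=\alpha+1$, and $b=1^\alpha0^\beta11\omega$. Put $g=\alpha+\beta+1$. The first word has $\nu=g$
followed by a zero, and the second has $\nu=g+1$. A legal removal from the initial run of $b$ gives
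$\mu\in\{\alpha-1,\alpha\}$. Removing nothing, or a one of $\omega$, gives $\nu=g$ followed by a one.
\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemRoute}]
We first recall Bene\v{s}'s routing argument. For each permutation $\pi$ of $\{0,1\}^r$, there is a map
$\zeta:\{0,1\}^r\to\{0,1\}^r$ such that for every $j$, both
\begin{equation}
\label{EqBenes}
y\mapsto\zeta(y)_{\le j}\,y_{>j}\qquad\mbox{and}\qquad y\mapsto\zeta(y)_{\le j}\,\pi(y)_{>j}
\end{equation}
are bijections. This is trivial for $j=0$. Suppose that the first $j$ bits of $\zeta$ have been chosen.
For each of the two maps, match two words if their images differ only in bit $j+1$. The union of these two
perfect matchings is bipartite. Taking bit $j+1$ of $\zeta(y)$ to be the side of $y$ makes both maps
bijective for $j+1$.

The weight of a uniformly random word has variance $r/4$, so by Kolmogorov's maximal inequality at least
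three quarters of all words are balanced. Choose any injection $\phi$ from $V(G)$ to the balanced words.
Read each word $z$ as a binary number, most significant bit first, and let $\psi(z)$ be the balanced word
of rank $\lfloor z/2\rfloor$ in lexicographic order, counting from 0. The balanced words with a given prefix
of length $j$ occupy at most $2^{r-j}$ consecutive ranks. Their preimages under $\psi$ lie among $2^{r-j+1}$
consecutive integers, and so have at most three different prefixes of length $j$.

Greedily partition $E(G)$ into five matchings. For each matching, let $\pi$ exchange $\phi(u)$ and $\phi(v)$
for each of its edges $uv$ and fix all other words, and take $\zeta$ as above. For each of its edges $e$,
pick a first end $u$ and set $\theta(e)=\psi(\zeta(\phi(u)))$.

Now fix $j$ and $y$, and suppose $\theta(e)_{\le j}\phi(v)_{>j}=y$. There are five choices for the matching
containing $e$, two choices for whether $v$ is the first end $u$ of $e$, and at most three choices for
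$\zeta(\phi(u))_{\le j}$. By (\ref{EqBenes}), these choices determine $(e,v)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemRed} for the incremental problems]
Keep $H$, $d^+$, $d^-$, $t$, and $f_t$ from the batch case. Let
$p=\{(T_u\cup T_v,a):uv\in E(H)\}$ and $c=|E(H)|$. The policy $p$ has $c$ transitions and is valid for and
consistent with both demonstrations. Since $t\le c$, every policy over the action $a$ with at most $t$
transitions arises from $p$ by at most $c$ changes: each old transition is given a new trigger, deleted, or
left alone.

For LfDIncHist$^{pos}$, take $D=\{d^-\}$ and $d_{new}=d^+$. For LfDIncHist$^{neg}$, exchange their roles.
For LfDIncNoHist$^{neg}$, take $d_{new}=d^-$. In this last case no trigger of $p$ lies inside any state of
$d^-$, so the new policy must produce $a$ on the states of $d^+$ and nothing on those of $d^-$. In all three
cases, the solutions are exactly those of the batch instance.

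For LfDIncNoHist$^{pos}$, add a feature $f^*$ and an action $a^*$, add the transition $(\{f^*\},a^*)$ to $p$,
and replace $t$ by $t+1$. Let $d_{new}$ be positive and list the pairs of $d^+$ together with $(s+f^*,a^*)$
for each state $s$ of $d^-$. The empty set is a state of $d^-$. Hence every old trigger is a state of
$d_{new}$, paired with the action that the old policy produces on it. The only requirement on behaviour is
therefore consistency with $d_{new}$.

A batch solution together with $(\{f^*\},a^*)$ meets this requirement using at most $c$ changes. Conversely,
every solution has a transition with action $a^*$, and hence at most $t$ transitions with action $a$. None of
the latter has its trigger inside a state $s$ of $d^-$, as it would produce $a$ on $s+f^*$. Those whose
triggers omit $f^*$ thus solve the batch instance.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemCircuit}]
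Count inputs as gates, and associate a set $\Pi_g$ of affine forms with each gate $g$. An input has its own
label. A minimum gate has the union of the sets of its two predecessors, and a sum gate has all sums of one
form from each. Each gate computes the minimum of its forms. The \emph{support} of a form is the set of
vertices whose variables occur in it. Write $x(S)=\sum_{v\in S}x_v$.

The support of every output form is a vertex cover. Otherwise, zero costs on that support and large costs
elsewhere would make the output too small. Moreover, $x(S)$ is an output form for every inclusion-minimal
vertex cover $S$. To see this, assign cost 1 on $S$ and $|S|+1$ elsewhere. A form attaining the optimum $|S|$
has its support inside $S$, hence equal to $S$, and so it must be $x(S)$.

\smallskip
{\em Every minimal cover is served by a gate.} Say that $g$ \emph{serves} $S$ if $S$ has a partition
$S_1,S_2$ with $|S_1|,|S_2|\ge|S|/3$ such that $x(S_1)\in\Pi_g$ and $\lambda+x(S_2)$ is an output form for
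every $\lambda\in\Pi_g$. To find such a gate, start at the output with $S_1=S$. At a minimum gate, move to a
predecessor that has the form $x(S_1)$. At a sum gate, move to the predecessor that supplies the larger part
of $S_1$, and transfer the other part to $S_2$. Stop as soon as $|S_1|\le2|S|/3$.

Fix a gate $g$ that serves some minimal cover. Colour an edge of $H$ \emph{red} if it meets the support of
every form in $\Pi_g$, and \emph{blue} otherwise. Whenever $g$ serves $S$, the part $S_1$ covers all red
edges. The part $S_2$ covers all blue edges, because output supports are vertex covers. Call a vertex
\emph{mixed} if it meets both colours, and let $b$ be the number of mixed vertices.

\smallskip
{\em There are many mixed vertices.} Let $g$ serve a minimal cover $S$. Each $v\in S$ has an edge whose other
end is outside $S$. That edge is red if $v\in S_1$ and blue if $v\in S_2$. Since $|S|\ge|E(H)|/3$, each colour
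has at least $|E(H)|/9$ edges. The $3m/2$ paths that replace the edges of the expander have equal length, so
each colour occurs on at least $m/6$ of them. At most $b$ paths carry both colours, so at least $m/6-b$ are
wholly red and at least $m/6-b$ are wholly blue.

Let $R$ be the set of original vertices that meet a red edge. The ends of wholly red paths are in $R$, and the
ends of wholly blue paths are outside $R$ unless they are mixed. Hence both $|R|$ and $m-|R|$ are at least
$\frac23(m/6-b)-b$. If $b\le m/30$, this is at least $m/18$. In that case at least $\eta m/18$ paths have
exactly one end in $R$. Each of them contains a mixed vertex, and each vertex lies on at most three paths. In
either case, $b\ge m\min\{1/30,\eta/54\}$.

\smallskip
{\em A gate rarely serves a random cover.} Mark each vertex independently with probability $1/2$. Extend the
set of marked vertices with no marked neighbour to a maximal independent set, and let $S$ be its complement.
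Then $S$ is a minimal vertex cover.

For each mixed vertex $v$, fix a red edge $uv$ and a blue edge $vu'$. If $u,u'\notin S$, then $g$ cannot serve
$S$, since $v$ would lie in both $S_1$ and $S_2$. As $H$ has no triangle, this happens whenever $u$ and $u'$
are exactly the marked vertices within distance 2 of $v$. That event has probability at least $2^{-10}$. A ball
of radius 4 has at most 46 vertices, so we can pick at least $b/46$ mixed vertices at pairwise distance at
least 5. Their events are independent. Thus $g$ serves $S$ with probability at most
$(1-2^{-10})^{b/46}=2^{-\Omega(m)}$. Since some gate always serves $S$, there are $2^{\Omega(m)}$ gates.
\end{proof}

\begin{proof}[Proof of Result E]
In this proof, $\cT$ consists of all admissible triggers, minimal or not. Two triggers \emph{clash} if their
actions differ and some state of $D$ contains both. As in Lemma \ref{LemCover}, we may discard from a solution
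all transitions that are not admissible, so the task is to find a smallest cover with no clash. Such a cover is
an antichain. It is therefore independent in the graph $K$ on $\cT$ that joins clashing pairs and comparable
pairs.

\smallskip
{\em Reducing degrees.} We branch in the manner of Kleitman and Winston \cite{KW82}. Let
$\Delta=\lceil\sqrt n\rceil$. While the current graph has maximum degree at least $\Delta$, choose a vertex of
maximum degree and either delete it or delete all its neighbours. Every independent set survives at some leaf.

Kleitman \cite{Kle68} proved that any $M_n+x$ subsets of an $n$-set include at least
$(\lfloor n/2\rfloor+1)x$ comparable pairs. So the maximum degree is at least $n/2$ while at least $2M_n$
vertices remain. A branch has at most $2^n$ steps, and neighbours are deleted in at most
$2^{n+1}/n+2M_n/\Delta=O(2^n/n)$ of them. By (\ref{EqBin}), there are $2^{O(2^n\log n/n)}$ leaves.

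At a leaf, restrict $\cT$ to the surviving triggers, and let $\cN$ be the set of states of $D$ that still
contain a clashing pair. Every trigger inside such a state clashes with a member of that pair. Hence each member
of $\cN$ contains at most $2\Delta$ triggers.

\smallskip
{\em Splitting.} We now recurse on tuples $(U,\cT,\cP,\cN)$ with this property, where clashes are defined by the
states in $\cN$. The base case is as in Result C. For $j=|U|\ge1$, put $h=2M_j/j$. Branch over every $i$ with
$|\cC_i(\cN)|\le2\Delta h$, and over every clash-free $\cY\subseteq\cT$ with $|\cY\setminus\cC_i(\cN)|\le h$.
Put $\cY$ into the solution and delete from $\cP$ the states it covers. Delete from $\cT$ the members of
$\cY\cup\cC_i(\cN)$ and all triggers that clash with a member of $\cY$. Form $I_0$ and $I_1$ as in Result C,
with clashes defined by
\[
\cN_0=\{s-i:s\in\cN\}\qquad\mbox{and}\qquad\cN_1=\{s-i:s\in\cN,\ i\in s\}
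\]
respectively. This preserves the clashes within each instance and the bound $2\Delta$. There is no clash between
the two instances, because the trigger omitting $i$ would belong to $\cC_i(\cN)$. So solutions of $I_0$ and $I_1$
combine with $\cY$ to give a clash-free cover.

Conversely, let $\cS$ be a smallest clash-free cover. By Lemmas \ref{LemSplit}(b) and \ref{LemCand}, some $i$ has
$|\cX_i|+|\cC_i(\cN)|/(2\Delta)\le h$. Consider the branch with this $i$ and
$\cY=\cX_i\cup(\cS\cap\cC_i(\cN))$. No member of $\cS\setminus\cY$ is deleted, and by Lemma \ref{LemSplit}(a)
these members split into solutions of $I_0$ and $I_1$. The recursion thus finds an optimum.

Since $|\cT|\le2^j$, inequality (\ref{EqBin}) bounds the number of branches by
$j\,2^{O((\Delta+\log j)M_j/j)}$. Multiplying over $j\le n$ gives $2^{O(2^n/n)}$ steps for each leaf of the first
stage, and $2^{O(2^n\log n/n)}$ steps in all.
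\end{proof}

\end{document}
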